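# MANN ITERATION FOR EQUATIONS OF THE MONOTONE TYPE IN SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty closed convex bounded subset of a real Banach space $E$, and let $S\colon K\to K$ be continuous and strongly pseudocontractive, for instance $Sx=f-Tx$ with $T$ accretive. Consider the iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n$, where $0<\lambda_n<1$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. If $E$ is superreflexive, or more generally if $K$ is super weakly compact, then $\{x_n\}$ converges strongly to the fixed point of $S$. The norm need not be smooth and $S$ need not be uniformly continuous. Conversely, if $E$ is not superreflexive, convergence fails for some $K$ and $S$ in $\ell_2(E)$ under an equivalent norm. Divergent examples with $S=-T$ and $T$ accretive are given in a reflexive space and in $C[0,1]$.

## 1. INTRODUCTION

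Let $E$ be a real Banach space, $J$ its normalised duality mapping, and $K\subset E$. A map $T\colon K\to E$ is *accretive* (or *monotone*) if for all $x,y\in K$ some $g\in J(x-y)$ satisfies $\langle Tx-Ty,g\rangle\ge0$. A map $S\colon K\to E$ is *strongly pseudocontractive with constant* $\kappa\in[0,1)$ if for all $x,y\in K$ some $g\in J(x-y)$ satisfies

$$\langle Sx-Sy,g\rangle\le\kappa\|x-y\|^2. \tag{1}$$

For accretive $T$, the map $Sx=f-Tx$ satisfies (1) with $\kappa=0$, and its fixed points are the solutions of $x+Tx=f$. When $K$ is convex and $S(K)\subset K$, one may try to reach a fixed point by the process of Mann [12],

$$x_0\in K,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n. \tag{2}$$

We call $\{\lambda_n\}$ *admissible* if $0<\lambda_n<1$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

Chidume [3, Theorem 1] proved that (2) converges to the solution of $x+Tx=f$ when $E$ is uniformly smooth (that is, $E^*$ is uniformly convex), $K$ is closed, convex and bounded, $T$ is continuous and accretive, and both $T$ and $S$ map $K$ into itself. His steps are admissible and obey a further summability condition determined by $E$. In [4] he extended the result to all continuous strongly pseudocontractive self-maps of $K$. Zhou and Jia [16], working with the Ishikawa process, removed the summability condition. Chidume [5] showed that continuity is superfluous once a fixed point exists. All these theorems assume uniform smoothness.

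A second line of work allows an arbitrary space but asks that the operator be uniformly continuous; see Moore and Nnoli [13]. Kohlenbach and Powell [10] give rates of convergence for both lines. For pseudocontractions that are not strong, (2) can diverge even in Hilbert space [6].

This paper treats self-maps of a convex set, possibly with empty interior, when neither uniformity assumption is available. Theorem 1 shows that (2) converges for continuous strongly pseudocontractive self-maps of closed convex bounded sets in every superreflexive space, whatever its norm. Condition (1) depends on the norm, so this cannot be deduced from the earlier theorems by a uniformly smooth renorming. The theorem also covers weakly compact convex subsets of $L_1(\mu)$, for a finite measure $\mu$.

Theorem 2 is a converse up to renorming: convergence for all such maps, under all equivalent norms on $\ell_2(E)$, forces $E$ to be superreflexive. Theorem 3 shows that reflexivity is insufficient even when $\kappa=0$. These counterexamples assume only $S(K)\subset K$, as in [4, 5, 16]. The additional inclusion $T(K)\subset K$ stated in [3] is discussed in Remark 4.

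The usual proofs compare $\|x_{n+1}-q\|$ with $\|x_n-q\|$, where $q$ is the fixed point. We estimate instead the reflected points $2x_m-x_n$, which can be done in any norm. We then use the fact that the path of the iteration is nearly affine at most scales. This last idea, and its proof by telescoping a uniformly convex function, come from the theory of superreflexive spaces [1, 9, 14].

## 2. PRELIMINARIES

Recall that $Jx=\{g\in E^*:\langle x,g\rangle=\|x\|^2=\|g\|^2\}$. A closed convex bounded set is *super weakly compact* if its ultrapowers are relatively weakly compact [2, 11]. A space is *superreflexive* if its ultrapowers are reflexive. Closed convex bounded subsets of superreflexive spaces are super weakly compact. So are weakly compact convex subsets of $L_1(\mu)$, for finite $\mu$ (see [11, Section 1]).

We use the following known results.

**THEOREM A** (Deimling [8]). *A continuous strongly pseudocontractive self-map of a nonempty closed convex subset of a Banach space has exactly one fixed point.*

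**THEOREM B** (see [11, Proposition 2.1]). *A closed convex bounded set $K\subset E$ is super weakly compact if and only if $E$ has an equivalent norm whose square is uniformly convex on $K$.*

**THEOREM C** (see Rosenthal [15]). *Every nonreflexive Banach space contains a seminormalised basic sequence $\{v_k\}$ such that $|\sum a_k|\le C\|\sum a_kv_k\|$ for some $C$ and all finitely supported $\{a_k\}$.*

REMARK 1. Let $K$ be closed, convex and super weakly compact. Scaling the square in Theorem B gives a continuous convex function $\Phi\colon K\to[0,1]$ such that, for every $\eta>0$, there is $C(\eta)>0$ with

$$\|x-y\|\le\eta+C(\eta)\Big[\tfrac12\Phi(x)+\tfrac12\Phi(y)-\Phi\Big(\frac{x+y}2\Big)\Big],\qquad x,y\in K. \tag{3}$$

Indeed, $K$ is bounded, the bracket is nonnegative, and uniform convexity means that the bracket is bounded away from zero when $\|x-y\|\ge\eta$.

REMARK 2. Convergence will be proved under a weaker condition than (1). Let $\psi\colon\mathbb R\to[0,\infty)$ be nondecreasing, with $\psi(t)>0$ exactly when $t>0$, and put $A=I-S$. We call $S$ *$\psi$-strongly pseudocontractive* if for all $x,y\in K$ there is $g\in E^*$ with

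$$\|g\|\le1,\qquad\langle x-y,g\rangle=\|x-y\|,\qquad\langle Ax-Ay,g\rangle\ge\psi(\|x-y\|). \tag{4}$$

Condition (1) is the case $\psi(t)=(1-\kappa)t^+$. If $Sq=q$, we write

$$\omega(r)=\sup\{\|Ay\|:y\in K,\ \|y-q\|\le r\}.$$

Thus $S$ is continuous at $q$ exactly when $\omega(r)\to0$ as $r\to0$.

**LEMMA 1.** *Let $K$ be a convex set of diameter at most $d$ in any Banach space, with $0\in K$. Let $S\colon K\to K$ satisfy (4) and have the fixed point $q=0$. Let $\{x_n\}$ be given by (2), with $0<\lambda_n<1$. If $m\le n$ and $h=\sum_{k=m}^{n-1}\lambda_k$, then*

$$\|2x_m-x_n\|\ge\|x_m\|+h\big[\psi(\|x_m\|-3hd)-\omega(2hd)\big].$$

PROOF: For $m\le k\le n$ put

$$w_k=2x_m-x_k,\qquad\pi_k=\prod_{i=m}^{k-1}(1-\lambda_i),\qquad\theta_k=\frac{\pi_k}{2-\pi_k}\in(0,1].$$

By (2), $x_k=\pi_kx_m+(1-\pi_k)c_k$ for some $c_k\in K$. Substitution gives

$$y_k:=x_k-\theta_kw_k=(1-\theta_k)c_k.$$

Hence $y_k\in K$. Since $1-\theta_k\le2(1-\pi_k)\le2h$, we have $\|y_k\|\le2hd$. Also $\|x_k-x_m\|\le hd$, so $\|x_k-y_k\|\ge\|x_m\|-3hd$.

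For $k<n$, choose $g$ as in (4) for the pair $x_k,y_k$. As $x_k-y_k$ is a positive multiple of $w_k$, we have $\langle w_k,g\rangle=\|w_k\|$. Now $w_{k+1}=w_k+\lambda_kAx_k$, and so

$$\|w_{k+1}\|\ge\|w_k\|+\lambda_k\langle Ax_k,g\rangle\ge\|w_k\|+\lambda_k\big[\psi(\|x_m\|-3hd)-\omega(2hd)\big].$$

Sum over $k$ and use $w_m=x_m$. ∎

**LEMMA 2.** *Let $K$ and $\Phi$ be as in Remark 1, and let $s\colon[0,\infty)\to K$ be a step function. For $t\ge h>0$ put*

$$\sigma_h(t)=\frac1h\int_{t-h}^ts(u)\,du,\qquad D_h(t)=\|\sigma_h(t+h)-\sigma_h(t)\|.$$

*Let $H,\eta>0$, $N\ge1$ and $h_i=2^{-i}H$. Then for $H\le a\le b$,*

$$\frac1N\sum_{i=1}^N\int_a^bD_{h_i}(t)\,dt\le\Big(\eta+\frac{C(\eta)}N\Big)(b-a+2H).$$

PROOF: Put $\varphi_i=\Phi\circ\sigma_{h_i}$. The midpoint of $\sigma_h(t)$ and $\sigma_h(t+h)$ is $\sigma_{2h}(t+h)$. So (3) gives $D_{h_i}\le\eta+C(\eta)G_i$, where

$$G_i(t)=\tfrac12\varphi_i(t)+\tfrac12\varphi_i(t+h_i)-\varphi_{i-1}(t+h_i).$$

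Translating a $[0,1]$-valued function by $h_i$ changes its integral over $[a,b]$ by at most $h_i$. Therefore

$$\int_a^bG_i\le\int_a^b\varphi_i-\int_a^b\varphi_{i-1}+\tfrac32h_i.$$

The sum of the right-hand sides over $1\le i\le N$ is at most $b-a+2H$. ∎

## 3. MAIN RESULTS

**THEOREM 1.** *Let $K$ be a nonempty closed convex bounded subset of a real Banach space $E$. Assume that $E$ is superreflexive or, more generally, that $K$ is super weakly compact. Let $S\colon K\to K$ be $\psi$-strongly pseudocontractive, with a fixed point $q$ at which it is continuous. Then for every admissible $\{\lambda_n\}$ and every $x_0\in K$, the sequence (2) converges strongly to $q$.*

PROOF: After a translation we may assume $q=0$. Let $d>0$ bound the diameter of $K$, and fix $r>0$. Choose first $\eta$, then $N$, and then $H\in(0,\frac12]$, so that

$$\varepsilon:=\eta+\frac{C(\eta)}N+\omega(Hd)+7Hd\le\tfrac12\min\{r,\psi(r)\}. \tag{5}$$

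Choose $n_0$ such that $\lambda_n\le\lambda:=2^{-N}H^2$ for $n\ge n_0$. For these $n$ put $t_n=\sum_{k=n_0}^{n-1}\lambda_k$. Since $t_n\to\infty$, it suffices to prove that

$$\|x_n\|\le3r\quad\text{whenever}\quad t_n>1+2d/\psi(r). \tag{6}$$

Let $x(t)$, $t\ge0$, be the piecewise affine path with $x(t_n)=x_n$. On $[t_n,t_{n+1})$ put $s(t)=Sx_n$ and $\xi(t)=x_n$. Then $x'=s-\xi$ almost everywhere, so $x$ and $\rho(t):=\|x(t)\|$ are $d$-Lipschitz. Put $\Psi(t)=\psi(\rho(t)-2Hd)$. By (4) with $y=0$,

$$0\le\Psi(t)\le\|Ax(t)\|\le d.$$

Fix $t\ge H$ and $h=2^{-i}H$ with $1\le i\le N$. Note that $2h\le H$ and $\lambda\le Hh\le h$. Let $m$ be the least index with $t_m\ge t$, and $n$ the greatest index with $t_n\le t+h$. Then $m\le n$ and $h-2\lambda\le t_n-t_m\le h$. Moreover,

$$\|x_m-x(t)\|\le\lambda d,\qquad\|x_n-x(t+h)\|\le\lambda d,\qquad\|x_m\|-3hd\ge\rho(t)-2Hd.$$

Lemma 1 therefore gives

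$$\begin{aligned}\|2x(t)-x(t+h)\|&\ge\rho(t)-4\lambda d+(h-2\lambda)\Psi(t)-h\omega(Hd)\\&\ge\rho(t)+h\big[\Psi(t)-\omega(Hd)-6Hd\big].\end{aligned} \tag{7}$$

Next, $\|\xi(u)-\xi(u-h)\|\le(h+\lambda)d\le Hd$ for $u\ge t$. Hence

$$\|x(t+h)-2x(t)+x(t-h)\|=\Big\|\int_t^{t+h}\big(x'(u)-x'(u-h)\big)\,du\Big\|\le h\big[D_h(t)+Hd\big]. \tag{8}$$

From (7), (8) and the triangle inequality,

$$\frac{\rho(t)-\rho(t-h)}h+\Psi(t)\le D_h(t)+\omega(Hd)+7Hd. \tag{9}$$

Integrate (9) over $[a,b]$, where $H\le a\le b$. The first term contributes

$$\frac1h\int_{b-h}^b\rho-\frac1h\int_{a-h}^a\rho\ge\rho(b)-\rho(a)-Hd.$$

Average over $i=1,\dots,N$ and apply Lemma 2. Since $Hd+2H\varepsilon\le2\varepsilon\le r$, we obtain

$$\rho(b)-\rho(a)+\int_a^b\Psi(t)\,dt\le\varepsilon(b-a)+r. \tag{10}$$

Suppose that $b>H$ and $\rho(b)>3r$. Let $a$ be the least number in $[H,b]$ such that $\rho\ge2r$ on $[a,b]$. As $2Hd\le r$, we have $\Psi\ge\psi(r)$ on this interval. By (5) and (10),

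$$\rho(b)-\rho(a)+\tfrac12\psi(r)(b-a)\le r.$$

If $a>H$, then $\rho(a)=2r$ and this gives $\rho(b)\le3r$, a contradiction. Thus $a=H$. Since $\rho(a)\le d$, it follows that $b\le H+2d/\psi(r)$. This proves (6). ∎

**COROLLARY 1.** *Let $E$ and $K$ be as in Theorem 1, and let $\{\lambda_n\}$ be admissible. If $S\colon K\to K$ is continuous and strongly pseudocontractive, then (2) converges strongly to its unique fixed point. In particular, if $T\colon K\to E$ is continuous and accretive and $S=f-T$ maps $K$ into $K$, then (2) converges strongly to the unique solution of $x+Tx=f$ in $K$.*

PROOF: Combine Theorems A and 1. ∎

ERROR ESTIMATES: Let $E$ be superreflexive. By Pisier's theorem [14] there are $p\ge2$, $c>0$ and an equivalent norm $\|\cdot\|_0$ such that

$$\Big\|\frac{x+y}2\Big\|_0^p+c\|x-y\|^p\le\tfrac12\big(\|x\|_0^p+\|y\|_0^p\big).$$

Since $t\le\eta+\eta^{1-p}t^p$ for $t\ge0$, inequality (3) holds with $\Phi$ a multiple of $\|\cdot\|_0^p$ and $C(\eta)$ a constant multiple of $\eta^{1-p}$. If $S$ in Theorem 1 satisfies (1), and $\lambda_n=(n+2)^{-\alpha}$ with $0<\alpha<1$, then

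$$\|x_n-q\|=O\big((\log n)^{-1/p}+\omega(dn^{-\alpha/3})\big).$$

Indeed, for large $n$ take

$$n_0=\lfloor n/2\rfloor,\quad H=n^{-\alpha/3},\quad N=\lfloor\tfrac\alpha3\log_2n\rfloor-1,\quad\eta=N^{-1/p},\quad r=\frac{2\varepsilon}{1-\kappa}.$$

Then (5) holds and $\lambda_{n_0}\le2^{-N}H^2$. Also $t_n$ has order $n^{1-\alpha}$, while $1/\psi(r)\le N^{1/p}$, so (6) applies. This rate is slower than the power rates obtained in [3] under smoothness assumptions, and we do not claim that it is optimal.

We turn to the necessity of the geometric hypothesis.

**THEOREM 2.** *Let $E$ be a real Banach space that is not superreflexive, let $0<\kappa<1$, and let $\{\lambda_n\}$ be admissible. Then there are an equivalent norm on $\ell_2(E)$, a closed convex bounded set $K\subset\ell_2(E)$ containing $0$, and a locally Lipschitz map $S\colon K\to K$ such that:*

(i) *$S$ is strongly pseudocontractive with constant $\kappa$ for the new norm;*

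(ii) *$S$ vanishes on a neighbourhood of $0$ in $K$;*

(iii) *for some $x_0\in K$, the sequence (2) has no convergent subsequence.*

We shall prescribe the orbit first and then build $S$ around it.

Put $I_0=\{-1\}$. Split $\{0,1,2,\dots\}$ into consecutive finite intervals $I_1,I_2,\dots$ such that $\prod_{i\in I_j}(1-\lambda_i)\le\frac12$. For each $j\ge0$ let $F_j$ be a normed space with basis $\{e_k\}_{k\in I_j}$, and write $z(k)$ for the coordinates of $z$. Assume that

$$\|e_k\|\le2,\qquad\Big|\sum_{k\in I}z(k)\Big|\le\|z\|\quad\text{for all }z\in F_j\text{ and all intervals }I\subset I_j. \tag{11}$$

Let $X$ be the $\ell_2$-sum of the $F_j$, with projections $P_j\colon X\to F_j$. The set

$$K=\Big\{z\in X:z(k)\ge0\text{ for all }k,\ \sum_kz(k)\le1\Big\}$$

is closed and convex, and its elements have norm at most $2$. For $j\ge1$ put

$$\mathbf 1_j=\sum_{k\in I_j}e_k,\qquad\delta_j=\frac1{16}\prod_{i\in I_1\cup\dots\cup I_{j+1}}\lambda_i(1-\lambda_i).$$

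Given numbers $0\le\beta_n\le\delta_j/(16|I_j|)$ for $n\in I_j$, $j\ge1$, define points of $K$ by

$$s_n=\tfrac12e_n+2\beta_n\mathbf 1_j,\qquad x_0=e_{-1},\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_ns_n. \tag{12}$$

For $n\in I_j$, $j\ge1$, let $U_n$ be the open ball with centre $x_n$ and radius $\delta_j$.

**LEMMA 3.** *The balls $U_n$ are pairwise disjoint, form a locally finite family, and do not meet $\{z:\|z\|\le1/16\}$. In particular, $\{x_n\}$ has no convergent subsequence.*

PROOF: Let $n\in I_j$. The coordinates of $x_n$ on $I_{j-1}\cup I_j$ have sum at least $\frac14$. For $j=1$ this is clear from (12). For $j\ge2$ it holds because the $s_i$ with $\min I_{j-1}\le i<n$ carry total weight at least $\frac12$ in $x_n$. By (11),

$$\|(P_{j-1}+P_j)x_n\|\ge\tfrac18. \tag{13}$$

So $\|(P_{j-1}+P_j)z\|>\frac1{16}$ on $U_n$. For each fixed $w\in X$ we have $(P_{j-1}+P_j)w\to0$. Hence the ball of radius $\frac1{32}$ about $w$ meets only finitely many $U_n$.

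Now let $n<n'$ with $n'\in I_{j'}$. If $j'\ge j+2$, then (13) gives $\|x_{n'}-x_n\|\ge\frac18$. If $j'\le j+1$, then

$$x_{n'}(n)\ge\tfrac12\lambda_n\prod_{n<i<n'}(1-\lambda_i)\ge8\delta_j,\qquad x_n(n)\le2\max_{i\in I_j}\beta_i\le\delta_j.$$

In both cases $\|x_{n'}-x_n\|\ge2\delta_j\ge\delta_j+\delta_{j'}$. ∎

The next lemma supplies the spaces $F_j$.

**LEMMA 4.** *If $E$ is not superreflexive, there is a constant $M$ with the following property. For every $N$ there are linearly independent $e_1,\dots,e_N\in E$, a norm $\|\cdot\|_*$ on their span, and $\tau\in(0,1]$ such that:*

(a) *$\|z\|\le\|z\|_*\le4M\|z\|$, and $\|\cdot\|_*$ satisfies (11);*

(b) *if $1\le n\le N$, $\|z\|_*=1$ and $z(k)\ge-\tau$ for all $k\ge n$, then $\|z-te_n\|_*\le1$ for $0\le t\le\tau$.*

PROOF: Some nonreflexive space is finitely representable in $E$. Apply Theorem C in that space and transfer initial segments of the sequence to $E$. After scaling, we obtain a constant $M$ and, for each $N$, independent vectors $e_1,\dots,e_N$ of norm at most $1$ such that

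$$\Big\|\sum_{k<m}z(k)e_k\Big\|\le M\|z\|,\qquad\Big|\sum_{k=m}^lz(k)\Big|\le M\|z\|$$

on their span. For $1\le m\le l+1\le N+1$, with empty sums equal to zero, define

$$\nu_{m,l}(z)=\Big(1+\frac1{m+l}\Big)\Big(\Big\|\sum_{k<m}z(k)e_k\Big\|+\Big|\sum_{k=m}^lz(k)\Big|\Big),\qquad\|z\|_*=\max_{m,l}\nu_{m,l}(z).$$

Then (a) is immediate.

Suppose that $z(k)\ge0$ for $k\ge n$ and that $\nu_{m,l}(z)=\|z\|_*=1$. We claim that

$$m\le n,\quad\text{and either}\quad l<n\quad\text{or}\quad\sum_{k=m}^lz(k)>0. \tag{14}$$

If $m>n$, the triangle inequality shows that the second factor of $\nu_{n,l}(z)$ is at least that of $\nu_{m,l}(z)$. Its first factor is strictly larger, so $\nu_{n,l}(z)>1$, which is impossible. If $m\le n\le l$ and $\sum_{k=m}^lz(k)\le0$, then

$$\sum_{k=m}^{n-1}z(k)\le\sum_{k=m}^lz(k)\le0.$$

This gives $\nu_{m,n-1}(z)>1$, again impossible. So (14) holds.

If no $\tau$ satisfies (b), there are an index $n$, unit vectors $z_i$ and positive numbers $t_i\to0$ with $\|z_i-t_ie_n\|_*>1$ and $\liminf_iz_i(k)\ge0$ for $k\ge n$. Pass to a subsequence such that $z_i\to z$ and a single pair $(m,l)$ attains the norm of every $z_i-t_ie_n$. This pair also attains the norm of $z$, so it satisfies (14). Both alternatives in (14) give

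$$\nu_{m,l}(z_i-t_ie_n)\le\nu_{m,l}(z_i)\le1$$

for large $i$, a contradiction. ∎

PROOF OF THEOREM 2: Let $F_j$ be the space given by Lemma 4 for $N=|I_j|$, with norm $\|\cdot\|_*$, constant $\tau_j$, and basis indexed in order by $I_j$. By (a), $X$ is isomorphic to a closed subspace of $\ell_2(E)$. An equivalent norm on a subspace extends to an equivalent norm on the whole space, and (1) passes to the larger space by the Hahn–Banach theorem. It is therefore enough to work in $X$, whose norm we denote by $\|\cdot\|$.

*Choice of parameters.* In each $I_j$, $j\ge1$, we proceed backwards. For the last index $n$ put $\beta_n=\kappa\delta_j/(16|I_j|)$. Once $\beta_n$ is known, put

$$b_n=\tfrac12\kappa\beta_n\delta_j^2,\qquad a_n=b_n\exp\Big(-\frac1{\tau_j\beta_n}\Big),$$

and, if $n-1\in I_j$, put $\beta_{n-1}=\frac12\tau_ja_n$. The $\beta_n$ increase along $I_j$. Define $s_n$ and $x_n$ by (12).

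If $n,k\in I_j$ and $k\ge n$, then $x_n(k)\le\tau_ja_n$. Indeed, this coordinate is zero when $n=\min I_j$, and is at most $2\beta_{n-1}$ otherwise. Hence

$$(z-x_n)(k)\ge-\tau_ja_n\qquad(z\in K;\ n,k\in I_j;\ k\ge n). \tag{15}$$

*Definition of $S$.* Fix $n\in I_j$, $j\ge1$, and write $a,b,\beta,\delta,\tau$ without subscripts. Let

$$\gamma(r)=\begin{cases}1,&0\le r\le a,\\1-\beta\tau\log(r/a),&a\le r\le b,\\0,&r\ge b.\end{cases}$$

For $y\in F_j$ and $c>0$ put

$$R_c(y)=\frac y{\max\{c,\|y\|\}},\qquad W(y)=\beta\big(2\cdot\mathbf 1_j-R_a(y)-R_b(y)\big).$$

By (11), each coordinate of $W(y)$ lies in $[0,4\beta]$. So these coordinates have sum at most $\frac14$, and $\|W(y)\|\le8\beta|I_j|\le\kappa\delta/2$.

For $z\in K$ put $y=P_j(z-x_n)$ and $\chi=(1-\|z-x_n\|/\delta)^+$, and define

$$S_nz=\tfrac12\chi^2\gamma(\|y\|)e_n+\chi W(y).$$

The map $S_n$ is Lipschitz, takes values in $K$, vanishes outside $U_n$, and satisfies $S_nx_n=s_n$. By Lemma 3, $S=\sum_nS_n$ is a locally Lipschitz self-map of $K$ that satisfies (ii). The sequence (12) is its Mann sequence, so (iii) holds.

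*Proof of (i).* Let $z,z+u\in K$ and $g\in J(u)$. Keep $n\in I_j$ fixed and put $v=P_ju$. Since $X$ is an $\ell_2$-sum,

$$\langle v,g\rangle=\|v\|^2,\qquad|\langle w,g\rangle|\le\|v\|\,\|w\|\quad(w\in F_j). \tag{16}$$

Along the segment $z+tu$, $0\le t\le1$, regard $y$, $r=\|y\|$, $\chi$, $\gamma$, $R_a$, $R_b$, $W$ and $S_n$ as functions of $t$. They are Lipschitz with finite-dimensional range. A dot denotes $d/dt$, and the following statements hold for almost every $t$.

We have $\dot y=v$, $|\dot r|\le\|v\|$ and $|\dot\chi|\le\|u\|/\delta$. Also

$$\dot R_c=\frac vc\quad\text{where }r\le c,\qquad\dot R_c=\frac1r\Big(v-\dot r\,\frac yr\Big)\quad\text{where }r>c.$$

By (16), $\langle\dot R_c,g\rangle\ge0$. Write

$$\dot S_n=\dot\chi W+\chi Q_1+\chi Q_2,\qquad Q_1=\tfrac12\chi\dot\gamma e_n-\beta\dot R_a,\qquad Q_2=\dot\chi\gamma e_n-\beta\dot R_b.$$

The bound on $W$ gives $\langle\dot\chi W,g\rangle\le\frac\kappa2\|u\|^2$.

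Where $r\notin(a,b)$ we have $\dot\gamma=0$, so $\langle Q_1,g\rangle\le0$. Where $a<r<b$,

$$Q_1=\frac\beta r\Big[\dot r\Big(\frac yr-\frac{\chi\tau}2e_n\Big)-v\Big].$$

By (15), Lemma 4(b) applies to the unit vector $y/r$. So the vector in parentheses has norm at most $1$, and (16) again gives $\langle Q_1,g\rangle\le0$.

Where $r\ge b$ we have $\gamma=0$, so $\langle Q_2,g\rangle\le0$. Where $r<b$,

$$\langle Q_2,g\rangle\le\frac2\delta\|u\|\,\|v\|-\frac\beta b\|v\|^2\le\frac b{\beta\delta^2}\|u\|^2=\frac\kappa2\|u\|^2.$$

Altogether $\langle\dot S_n,g\rangle\le\kappa\|u\|^2$. The segment meets only finitely many of the disjoint balls $U_n$, and $\dot S_n=0$ for almost every $t$ with $z+tu\notin U_n$. Hence $\langle\dot S,g\rangle\le\kappa\|u\|^2$ almost everywhere. Integration over $[0,1]$ gives (1). ∎

**COROLLARY 2.** *Fix an admissible sequence $\{\lambda_n\}$. For a real Banach space $E$ the following are equivalent:*

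(i) *$E$ is superreflexive;*

(ii) *for every equivalent norm on $\ell_2(E)$, every nonempty closed convex bounded $K\subset\ell_2(E)$, every continuous strongly pseudocontractive $S\colon K\to K$ and every $x_0\in K$, the sequence (2) converges strongly.*

PROOF: A superreflexive $E$ has an equivalent uniformly convex norm [9], and then so does $\ell_2(E)$ [7]. Thus $\ell_2(E)$ is superreflexive and Corollary 1 gives (ii). The converse follows from Theorem 2. ∎

Theorem 2 requires $\kappa>0$. In particular spaces a shorter construction reaches $\kappa=0$.

**THEOREM 3.** *Let $\{\lambda_n\}$ be admissible. There are a separable reflexive space $E$, a closed convex bounded set $K\subset E$ containing $0$, and a locally Lipschitz accretive map $T\colon K\to E$ with the following properties: $T0=0$, the map $S=-T$ sends $K$ into $K$, and for some $x_0\in K$ the sequence (2) has no convergent subsequence. Such $K$ and $T$ also exist in $C[0,1]$ with its usual norm.*

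PROOF: In the construction preceding Lemma 3, take $F_j=\ell_1(I_j)$ and $\beta_n=0$. Then $X$ is separable and reflexive. Put $\eta_k=2^{-k-3}$ for $k\ge-1$, so that $\sum\eta_k=\frac12$. For $z\in X$ let $z^\sharp(k)=\max\{|z(k)|,\eta_k\}$.

The set $\{z:\|z^\sharp\|\le1\}$ is closed, convex and symmetric, and it lies between the balls of radii $\frac12$ and $1$. It is therefore the unit ball of an equivalent norm $\|\cdot\|_\sharp\ge\|\cdot\|$. Let $E=(X,\|\cdot\|_\sharp)$.

For $n\in I_j$, $j\ge1$, put $\phi_n(z)=\frac12(1-\|z-x_n\|/\delta_j)^+$ and $M_n=1/(\eta_n\delta_j)$. Define

$$Sz=\sum_{n\ge0}\big(\phi_n(z)-M_nz(n)\big)^+e_n,\qquad z\in K.$$

Since $z(n)\ge0$ on $K$, the $n$th term vanishes outside $U_n$. By Lemma 3, $S$ is a locally Lipschitz self-map of $K$ with $S0=0$. As $x_n(n)=0$, we have $Sx_n=s_n$. So (12) is a Mann sequence of $S$ with no convergent subsequence.

It remains to show that $-S$ is accretive. Let $z\ne z'$ belong to $K$, and put $u=z-z'$, $c=\|u\|_\sharp$ and $\Delta=Sz-Sz'$. If $n\in I_j$, $j\ge1$, and $|u(n)|\ge c\eta_n$, then

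$$|\phi_n(z)-\phi_n(z')|\le\frac c{2\delta_j}\le M_n|u(n)|,$$

and consequently $\Delta(n)u(n)\le0$. The vector $\Delta$ has at most two nonzero coordinates. Hence for small $t>0$,

$$|u(k)+t\Delta(k)|\le\max\{|u(k)|,c\eta_k\}\quad\text{for all }k.$$

It follows that $\|u+t\Delta\|_\sharp\le c$, so $\langle\Delta,g\rangle\le0$ for every $g\in J(u)$. Thus $T=-S$ is accretive in $E$.

Finally, $E$ embeds linearly and isometrically in $C[0,1]$ by the Banach–Mazur theorem, and accretivity is preserved by this embedding. ∎

REMARK 3. Continuity at $q$ cannot be omitted from Theorem 1, in contrast with the uniformly smooth case [5]. Give $\mathbb R^2$ the maximum norm and let $K=[-1,1]^2$. Let $S(\xi,\zeta)$ equal $(-1,1)$, $(1,1)$ or $(1,-1)$ according as $\xi>\zeta$, $\xi=\zeta$ or $\xi<\zeta$. The first component of $S$ is a nonincreasing function of $\xi-\zeta$, and the second is a nonincreasing function of $\zeta-\xi$. Testing at a coordinate where $x-y$ attains its norm gives (1) with $\kappa=0$. The fixed point is $(1,1)$. For all but countably many values of $\xi_0-\zeta_0$ the iterates never meet the diagonal. Then $\xi_n+\zeta_n\to0$, so they do not converge to $(1,1)$.

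REMARK 4. The statement in [3] includes $T(K)\subset K$ as well as $S(K)\subset K$. Corollary 1 does not need the first inclusion, and the example in Theorem 3 does not satisfy it. If both are imposed, with $K$ closed, convex and bounded, $T$ continuous and accretive, and $\{\lambda_n\}$ admissible, then (2) converges in every Banach space.

To see this, let $q$ be the solution given by Theorem A, and note that $f/2=(Sx+Tx)/2\in K$. Fix $\delta\in(0,1)$ and put $q'=(1-\delta)q+\delta f/2$. Once $2\lambda_n\le\delta$, the point

$$y_n=q'+\lambda_nAx_n=(1-\delta)q+(\delta-2\lambda_n)\frac f2+\lambda_nx_n+\lambda_nTx_n$$

belongs to $K$ and lies within $\delta d$ of $q$. Since $x_n-y_n=x_{n+1}-q'$, condition (4) for this pair gives

$$(1+\lambda_n)\|x_{n+1}-q'\|\le\|x_n-q'\|+\lambda_n\omega(\delta d).$$

Hence $\limsup\|x_n-q\|\le\delta d+\omega(\delta d)$, and we let $\delta\to0$.

REMARK 5. We do not know whether $\ell_2(E)$ can always be replaced by $E$ in Corollary 2. It can if one asks for uniform convergence. Fix $\kappa\in(0,1)$, an admissible $\{\lambda_n\}$ and $L\ge1$. Consider all norms on $E$ that are $L$-equivalent to the given one. For each such norm, consider all closed convex sets $K\ni0$ of diameter at most $4$, and all continuous $S\colon K\to K$ that satisfy (1) and vanish at the points of norm at most $1/16$.

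If $E$ is superreflexive, then (5) and (6) show that $x_n\to0$ uniformly over this class, for every $L$. Indeed, one function $C(\eta)$ serves throughout, and $\omega(r)\le r$ for $r\le1/16$.

If $E$ is not superreflexive, uniformity fails for some $L$. In the proof of Theorem 2, take $I_1$ arbitrarily long and keep only $K\cap(F_0\oplus F_1)$ and the maps $S_n$ with $n\in I_1$. The space $F_0\oplus F_1$ embeds in $E$ with distortion bounded independently of $I_1$, while $\|x_n\|\ge\frac18$ for all $n\in I_1$.
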